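# Exact computation of complementarity error bounds faster than by enumeration: the Euclidean norm and the moderately conditioned $\ell_\infty$ case

Claude

*Autonomous unpublished manuscript*

Take a generalized linear complementarity problem of order $n$ that is uniquely solvable for all constant vectors. Dussault and Gilbert have shown that its Chen–Xiang error bound factor in the $\ell_\infty$ norm can be obtained by examining $2^n$ matrices. We show how to avoid this enumeration for rational data. Up to a polynomial in the data bitlength, and for an absolute constant $c>0$, deterministic time $2^{n-cn^{1/3}}$ suffices to compute the Euclidean factor exactly, and also to recognize **P**-matrices. A randomized algorithm computes the $\ell_\infty$ factor exactly in time $2^{n-n^{\Omega(1)}}$, provided a condition number of the problem is at most $n^{1/2-\delta}$ in the $\ell_\infty$ norm or $n^{1/4-\delta}$ in the Euclidean norm, for a fixed $\delta>0$. Without any assumption on the conditioning, the $\ell_\infty$ factor is approximated within a ratio $1+\varepsilon\in(1,2]$ in randomized time $2^{n-c(\varepsilon^2n)^{1/4}}$. The algorithms use exponential memory.

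**Keywords:** Complexity, error bound, exponential time algorithm, extreme diagonal matrix, linear complementarity problem, P-matrix, point location.

**AMS MSC 2020:** 15A60, 65F35, 68Q25, 90C33, 90C60.

## 1 Introduction

An error bound certifies the accuracy of an approximate solution only when its constant is known. This paper is about the cost of computing the constant in the error bound of Chen and Xiang [2; 2006].

Given $A,B\in\mathbb R^{n\times n}$ and $a,b\in\mathbb R^n$, the generalized *linear complementarity problem* (LCP) asks for an $x\in\mathbb R^n$ such that
$$0\leqslant (Ax+a)\perp(Bx+b)\geqslant0.\tag{1.1}$$
The standard LCP has $(A,B)=(I,M)$. Let $[0,I]$ be the set of diagonal matrices with diagonal entries in $[0,1]$ and put
$$C_D:=(I-D)A+DB.\tag{1.2}$$
By [4; proposition 3.1], problem (1.1) has a unique solution $\bar x$ for all $a$ and $b$ exactly when
$$\forall\,D\in[0,I]:\quad C_D\text{ is nonsingular.}\tag{1.3}$$
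For the standard LCP, this says that $M$ is a **P**-*matrix*, that is, has positive principal minors. Under (1.3), the residual $r(x):=\min(Ax+a,Bx+b)$ satisfies, for all $x$ and $p\in[1,\infty]$,
$$\Big(\max_{D\in[0,I]}\|C_D\|_p\Big)^{-1}\|r(x)\|_p\leqslant\|x-\bar x\|_p\leqslant\beta_p\,\|r(x)\|_p,\qquad \beta_p:=\max_{D\in[0,I]}\|C_D^{-1}\|_p\tag{1.4}$$
(see [2] and [4; proposition 3.2]).

The main result of Dussault and Gilbert [4; 2021, proposition 3.4] is that $\beta_\infty$ is attained at a matrix $D$ with diagonal entries in $\{0,1\}$. Thus $2^n$ matrix inversions give its exact value, and these authors raise the question of an algorithm that would shorten the enumeration. For absolute value equations, Zamani and Hladík [16] prove the corresponding formula for all scaled $\ell_p$ norms, as well as NP-hardness for $p\in\{1,\infty\}$. A related hardness result for parametric quadratic programs is in [9; 2026]. Checking (1.3) is already co-NP-complete [3]. The recursive **P**-matrix test of Tsatsomeros and Li [15] takes $O(2^n)$ arithmetic operations, while the test of Rump [13] can be faster on favorable instances. We know of no earlier worst-case bound, for this test or for $\beta_p$, that is smaller than $2^n$ by a superpolynomial factor.

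We obtain such bounds. Let $A$ and $B$ be rational, of total bitlength $L$. Under (1.3), define the condition numbers
$$\kappa_p:=\max_{D\in[0,I]}\|(A+B)C_D^{-1}\|_p.\tag{1.5}$$
Since $A+B=2C_{I/2}$, the number $\kappa_p$ lies between $2$ and twice the ratio of the two constants in (1.4). In the following table, $c>0$ is an absolute constant, a factor $L^{O(1)}$ is omitted, and the last three lines assume (1.3).

| Task | Time | Algorithm | Proposition |
|---|---|---|---|
| deciding (1.3) | $2^{n-cn^{1/3}}$ | deterministic | 3.1 |
| $\beta_2$, exactly | $2^{n-cn^{1/3}}$ | deterministic | 3.2 |
| $\beta_\infty$, within a ratio $1+\varepsilon\leqslant2$ | $2^{n-c(\varepsilon^2n)^{1/4}}$ | randomized | 3.4 |
| $\beta_\infty$, exactly | $2^{n-c\omega}$ | randomized | 3.5 |

Here
$$\omega:=\max\left[\Big(\frac{n}{\kappa_\infty^2\log n}\Big)^{1/4},\ \Big(\frac{n}{\kappa_2^4\log^2 n}\Big)^{1/5}\right].\tag{1.6}$$
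The last line gains a factor $2^{n^{\Omega(1)}}$ over the enumeration of [4] when $\kappa_\infty\leqslant n^{1/2-\delta}$ or $\kappa_2\leqslant n^{1/4-\delta}$, for a fixed $\delta>0$. It gains nothing when both condition numbers are large. Good conditioning does not make the problem easy, since the case $\kappa_\infty\leqslant6$ contains the weighted maximum cut problem on $n-1$ nodes.

The algorithms work on $k$-dimensional faces of $[0,I]$. On such a face, the question to be answered is made to depend on $k^{O(1)}$ rational numbers, or somewhat more in the $\ell_\infty$ case. These numbers are too long to serve as the index of a table of answers. We show that tables of residues modulo small primes nevertheless allow one to deal with the $2^k$ vertices of the face in time about $2^{2k/3}$.

Section 2 gathers the algebra of faces and builds these tables. Section 3 contains the four algorithms. Section 4 discusses the conditioning assumption and what remains open.

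### Notation

We assume $n\geqslant2$ and write $[1:n]:=\{1,\dots,n\}$, $e^i$ for the $i$th basis vector, $\triangle$ for the symmetric difference and $\log$ for $\log_2$. A set $S\subseteq[1:n]$ is called a *vertex*. Its complement is $S^c$, its diagonal indicator matrix is $I_S$, and $C_S:=C_{I_S}$. The *face* $(S,J)$ consists of the vertices $S\triangle T$ with $T\subseteq J$.

Time is counted in bit operations on a random access machine. A draw from an explicit rational distribution is counted as a polynomial time operation; rejection sampling achieves this with negligible failure probability.

## 2 Background

The algorithms rest on two tools. The first is a set of classical identities on the matrices $C_S$ (lemmas 2.1 and 2.2). The second is a data structure that finds the signs of many polynomials without evaluating most of them (lemma 2.3).

### 2.1 Vertices and faces

The next lemma is not new (see [6] for its first claim and [4, 16] for its last one). Its short proof is included for completeness.

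**Lemma 2.1 (reduction to the vertices)** *Condition (1.3) holds if and only if the determinants $\det C_S$ are nonzero and have the same sign. In that case, every convex function of $C_D^{-1}$ attains its maximum over $D\in[0,I]$ at some $D=I_S$.*

PROOF. The determinant and the adjugate of $C_D$ are affine in each $D_{jj}$. With the weights $\lambda_S:=\prod_{j\in S}D_{jj}\prod_{j\notin S}(1-D_{jj})$, which are nonnegative and sum to one, this gives
$$\det C_D=\sum_S\lambda_S\det C_S\qquad\text{and}\qquad\operatorname{adj}C_D=\sum_S\lambda_S\operatorname{adj}C_S.$$
The first identity and the connectedness of $[0,I]$ prove the equivalence. The second one shows that $C_D^{-1}$ is the convex combination of the $C_S^{-1}$ with weights $\lambda_S\det C_S/\det C_D$. □

When $C_S$ is nonsingular, set
$$N(S):=C_{S^c}C_S^{-1}=(A+B)C_S^{-1}-I.\tag{2.1}$$

**Lemma 2.2 (restriction to a face)** *Let $C_S$ be nonsingular, $N:=N(S)$, $T\subseteq J\subseteq[1:n]$ and $\Delta_T:=\det N_{TT}$, with $\Delta_\varnothing=1$. Then*
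$$C_{S\triangle T}=[I+I_T(N-I)]\,C_S\qquad\text{and}\qquad\det C_{S\triangle T}=\Delta_T\det C_S.\tag{2.2a}$$
*If (1.3) holds, then $\Delta_T>0$ and, for matrices $U$ and $V$ of compatible sizes,*
$$UC_{S\triangle T}^{-1}V=G-U_1\Theta_TV_1,\tag{2.2b}$$
*where $G:=UC_S^{-1}V$, $U_1:=(UC_S^{-1})_{:J}$, $V_1:=(N-I)_{J:}V$, and $\Theta_T\in\mathbb R^{J\times J}$ is $N_{TT}^{-1}$ padded with zeros. The number $\Delta_T$ and the entries of $\Delta_T\Theta_T$ are integer polynomials in the entries of $N_{JJ}$.*

PROOF. One has $C_{S\triangle T}=C_S+I_T(C_{S^c}-C_S)$, which yields (2.2a). The sign of $\Delta_T$ comes from lemma 2.1. Multiplying out shows that $I-I_{:T}N_{TT}^{-1}(N-I)_{T:}$ is the inverse of the bracket in (2.2a), whence (2.2b). The last claim is Cramer's rule. □

Under (1.3), for any vector $u$, the vectors $g(S):=C_S^{-\mathsf T}u$ therefore satisfy
$$g(S)^{\mathsf T}=g(S\triangle T)^{\mathsf T}\,[I+I_T(N(S)-I)].\tag{2.3}$$

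### 2.2 Signs of many polynomials

We use the following result of Renegar [11; proposition 4.1]. Given $K$ integer polynomials in $d$ variables, with degrees and coefficient bitlengths at most $\tau\geqslant2$, the sign vectors that they take on $\mathbb R^d$ number $(K\tau)^{O(d)}$ and can be listed in time $(K\tau)^{O(d)}$.

The next lemma locates a point among these sign vectors. What matters is that its query time is polynomial in $d$, as in Meiser's result for hyperplanes [10]. The proof borrows the nets of Haussler and Welzl [5] in step 1 and the modular tables of Kedlaya and Umans [7] in step 2. Tables of polynomial values have been used before to speed up exponential sums such as permanents (see [1] and its references). The additional difficulty here is to extract signs from such sums, which is done in step 3.

**Lemma 2.3 (sign location)** *Let $P_1,\dots,P_K\in\mathbb Z[X_1,\dots,X_d]$, and let the integer $\tau\geqslant2$ bound $d$, $\log K$, the degrees and the coefficient bitlengths. In time $(K\tau)^{O(d)}$, one can build a list of subsets of $[1:K]$ and a data structure with the following property. Given $x\in\mathbb Q^d$ of bitlength at most $\tau$, the position of the set $\{i:P_i(x)\leqslant0\}$ in the list is found deterministically in time $K^{2/3}\tau^{O(1)}$.*

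PROOF. By homogenizing with one more variable, which receives a positive common denominator, we may assume that $x$ is an integer vector. By adding constant polynomials, we may assume that $K\geqslant2$ is a power of two. Put
$$v_i:=2P_i(x)-1\qquad\text{and}\qquad s:=\lceil K^{1/3}\rceil.$$
The $v_i$ are odd, and $|v_i|\leqslant2^{j_0}$ for a known positive integer $j_0=\tau^{O(1)}$. We look for the set $\{i:v_i<0\}$.

1) *Approximating a level set.* The list $\mathcal F$ consists of the sets $\{i:2P_i(\xi)-1\leqslant t\}$, for $(\xi,t)\in\mathbb R^{d+1}$, and of their complements. Renegar's result provides it in the allowed time. It contains $[1:K]$ and all the *level sets* $\{i:v_i\leqslant t\}$ and $\{i:-v_i\leqslant t\}$.

Choose $Q\subseteq[1:K]$ meeting every set $F\triangle F'$, with $F,F'\in\mathcal F$, that has more than $s$ elements. This can be done greedily, since some index always meets a fraction at least $s/K$ of the sets not yet met. Hence
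$$|Q|\leqslant1+(K/s)\ln|\mathcal F|^2=K^{2/3}\tau^{O(1)}.$$
For each trace $F\cap Q$, store in a search tree the position of one member of $\mathcal F$ having this trace. Given a level set $E$, the values $(v_i)_{i\in Q}$ then lead to an $F\in\mathcal F$ with
$$|F\triangle E|\leqslant s.\tag{2.4}$$

2) *Finding a nearly farthest value.* Let $\nu:=4\log K$. Consider the polynomials $P_i$ and the polynomials
$$\sum_{i\in F\cap F'\cap F''\cap H}\big(2P_i(X)-1-Y\big)^\nu,$$
where $F,F',F''\in\mathcal F$ and $H$ is one of the $2K-1$ intervals obtained by repeatedly halving $[1:K]$. At the integer points $(x,\gamma)$ with $|\gamma|\leqslant2^{j_0}$, their absolute values are less than $2^\lambda$, for some integer $\lambda=\tau^{O(1)}$.

For each of the first $\lambda+1$ primes $\ell$, tabulate all these polynomials on $(\mathbb Z/\ell\mathbb Z)^{d+1}$. As $\ell\leqslant\tau^{O(1)}$, this takes time $(K\tau)^{O(d)}$. By Chinese remaindering, any one of them can then be evaluated exactly at $(x,\gamma)$ in time $\tau^{O(1)}$.

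Call a set *simple* if it is given as $F\cap F'\cap F''$, modified on a list of at most $3s$ indices. For a simple set $W$ and an even $\gamma$ with $|\gamma|\leqslant2^{j_0}$, the sum $\sum_{i\in W\cap H}(v_i-\gamma)^\nu$ is obtained in time $s\tau^{O(1)}$, by correcting the tabulated sum. It vanishes only if $W\cap H=\varnothing$, because the $v_i$ are odd and $\nu$ is even.

If $W\neq\varnothing$, start from $H=[1:K]$ and repeatedly keep the half with the larger sum. This ends at an index $i\in W$ that carries a fraction at least $1/K$ of the total. Since $K^{1/\nu}=2^{1/4}<4/3$,
$$\max_{l\in W}|v_l-\gamma|\leqslant\tfrac43\,|v_i-\gamma|.\tag{2.5}$$
We denote this index by $\operatorname{far}(W,\gamma)$. It is found in time $s\tau^{O(1)}$.

3) *Listing a few negative values.* Suppose that $F_0\in\mathcal F$ contains at most $s$ indices with $v_i<0$. We show how to report them all. Let $\Omega$ be the set of indices of $F_0$ that have not been reported so far.

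For $j=j_0,\dots,0$, we construct a set $W_j$, which is a member of $\mathcal F$ modified on at most $s$ indices, such that
$$|v_i|\leqslant2^j\ \text{ on }\Omega\cap W_j\qquad\text{and}\qquad v_i>0\ \text{ on }\Omega\setminus W_j.\tag{2.6}$$
Take $W_{j_0}:=[1:K]$. Given $W_j$ with $j\geqslant1$, let $E:=\{i:v_i\leqslant2^{j-2}\}$ and initialize $W$ to the set $F$ in (2.4). Then run the following two loops in turn.

- (a) While $\Omega\cap W\neq\varnothing$, take $i:=\operatorname{far}(\Omega\cap W,0)$. If $v_i<0$, report $i$. Otherwise, remove $i$ from $W$ if $i\notin E$, and leave the loop if $i\in E$.
- (b) While $\Omega\cap(W_j\setminus W)\neq\varnothing$, take $i:=\operatorname{far}(\Omega\cap(W_j\setminus W),2^j)$. If $v_i<0$, report $i$. Otherwise, add $i$ to $W$ if $i\in E$, and leave the loop if $i\notin E$.

Each removal or addition decreases $|W\triangle E|$, so there are at most $s$ of them. There are also at most $s$ reports overall. Hence the sets passed to $\operatorname{far}$ are simple and the loops make $O(s)$ iterations.

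Let us check (2.6) for $W_{j-1}:=W$. At the end of (a), inequality (2.5) gives $|v_l|\leqslant\frac43\,2^{j-2}\leqslant2^{j-1}$ on $\Omega\cap W$. The indices added in (b) satisfy this bound too. If (b) is left at an index $i$, then $2^{j-2}<v_i\leqslant2^j$. By (2.5), every $l\in\Omega\cap(W_j\setminus W)$ then satisfies $|v_l-2^j|<2^j$, so that $v_l>0$. Together with (2.6) for $W_j$, this proves the claim.

For $j=1$, the set $E$ contains no index with $v_i>0$. Loop (a) therefore empties $\Omega\cap W$, and loop (b) adds nothing. Thus $\Omega\cap W_0=\varnothing$, and (2.6) shows that all the negative values in $F_0$ have been reported. The time spent is $(|Q|+s^2)\tau^{O(1)}=K^{2/3}\tau^{O(1)}$.

4) *Conclusion.* Apply step 1 to $E:=\{i:v_i<0\}$, which gives a set $F$. Step 3 with $F_0=[1:K]\setminus F$ lists $E\setminus F$. Step 3 with $-v$ in place of $v$ and $F_0=F$ lists $F\setminus E$; the same tables serve, with $\gamma$ replaced by $-\gamma$. The position of $E$ is finally read in a search tree, built beforehand for all pairs of members of $\mathcal F$ at distance at most $s$, whose keys are the position of $F$ and the sorted list $F\triangle E$. □

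## 3 Faster computation of the error bound factors

Each algorithm below depends on an integer $k\geqslant0$, the dimension of the faces. If $L>2^k$, plain enumeration takes time $2^nL^{O(1)}\leqslant2^{n-k}L^{O(1)}$, which is within the announced bounds. We therefore assume that $n\leqslant L\leqslant2^k$.

Lemma 2.3 is always applied with $\tau=L^{O(1)}$ and $K\leqslant2^kL^{O(1)}$, to polynomials in $d\geqslant k^2$ variables. These polynomials come from determinants of order $O(k)$ and are the same for all the faces. Including their expansion, the costs are
$$2^{O(kd)}\ \text{ for the preprocessing}\qquad\text{and}\qquad2^{2k/3}L^{O(1)}\ \text{ per query.}\tag{3.1}$$
With each listed set, we store whether it is empty and, if it is not, one of its elements.

### 3.1 Testing well-posedness

**Proposition 3.1 (recognition)** *For rational $A$ and $B$, condition (1.3) can be decided deterministically in time $2^{n-cn^{1/3}}L^{O(1)}$. In particular, rational **P**-matrices can be recognized in that time.*

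PROOF. Let $J:=[1:k]$. By lemma 2.1 and (2.2a), condition (1.3) holds if and only if, for every $S\subseteq[k+1:n]$, one has $\det C_S\det A>0$ and the $2^k$ principal minors of $N(S)_{JJ}$ are positive. The latter condition is one query of lemma 2.3, with $d=k^2$.

Take $k:=\lfloor c_1n^{1/3}\rfloor$, with $c_1>0$ so small that the preprocessing in (3.1) takes time $O(2^{n/2})$. The $2^{n-k}$ faces are then treated in time $2^{n-k/3}L^{O(1)}$. □

### 3.2 Computation of the Euclidean factor

**Proposition 3.2 (exact Euclidean factor)** *Let $A,B,U,V\in\mathbb Q^{n\times n}$ have total bitlength $L$, and assume (1.3). A vertex maximizing $\|UC_D^{-1}V\|_2$ over $[0,I]$ can be found deterministically in time $2^{n-cn^{1/3}}L^{O(1)}$. With $U=V=I$, this gives $\beta_2$ exactly, as an algebraic number.*

PROOF. 1) Given a rational $t>0$, we first find a vertex of value at least $t$, or establish that there is none. Let $J:=[1:k]$ and $S\subseteq[k+1:n]$. With the notation of lemma 2.2, put
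$$H:=\begin{pmatrix}tI&G\\G^{\mathsf T}&tI\end{pmatrix},\qquad W:=\begin{pmatrix}U_1&0\\0&V_1^{\mathsf T}\end{pmatrix},\qquad\Xi_T:=\begin{pmatrix}0&\Theta_T\\\Theta_T^{\mathsf T}&0\end{pmatrix}.$$
By (2.2b), the vertex $S\triangle T$ has value less than $t$ if and only if $H-W\Xi_TW^{\mathsf T}$ is positive definite. If $H$ is not positive definite, return $S$.

Otherwise, the condition says that all the eigenvalues of the symmetric matrix $H^{-1/2}W\Xi_TW^{\mathsf T}H^{-1/2}$ are less than $1$. Its nonzero eigenvalues are those of $\Xi_T\Gamma$, where $\Gamma:=W^{\mathsf T}H^{-1}W$ is rational and of order $2k$. Thus $\Delta_T(I-\Xi_T\Gamma)$ has real eigenvalues $\lambda_1,\dots,\lambda_{2k}$, and the condition is that they all be positive.

Real numbers are all positive exactly when their elementary symmetric functions are, since $\prod_j(\lambda+\lambda_j)$ then has no root $\lambda\geqslant0$. Here these functions are sums of principal minors of $\Delta_T(I-\Xi_T\Gamma)$, hence integer polynomials in the $5k^2$ entries of $N(S)_{JJ}$ and $\Gamma$. One query of lemma 2.3, with $K=2k\,2^k$, therefore settles the face. With $k$ a small multiple of $n^{1/3}$, all the faces are treated in time $2^{n-k/3}L^{O(1)}$, as before.

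2) The value of a vertex is an eigenvalue of a rational symmetric matrix of order $2n$ and bitlength $L^{O(1)}$. Any two values are thus roots of one integer polynomial of degree $4n$ and coefficient bitlength $L^{O(1)}$. Such roots are bounded by $2^{L^{O(1)}}$ and, when distinct, are at least $2^{-L^{O(1)}}$ apart [12]. Bisection on $t$ therefore finds a best vertex with $L^{O(1)}$ calls to point 1. By lemma 2.1, this vertex is optimal on $[0,I]$. □

### 3.3 Approximation of the $\ell_\infty$ factor

For a row index $i$, which is omitted from the notation, put
$$y(S):=C_S^{-\mathsf T}e^i.$$
Then $\beta_\infty$ is the maximum of $\|y(S)\|_1$ over $i$ and $S$. On a face, this sum of $n$ absolute values depends on about $kn$ numbers, which is too many for (3.1). The next lemma handles shorter sums. The two algorithms that follow shorten the sum in different ways.

**Lemma 3.3 (maximization on a face)** *Assume (1.3), and consider matrices $V\in\mathbb Q^{n\times m}$ whose bitlength is bounded by a fixed polynomial in $L$. There is a constant $c_0\in(0,1]$ such that, if $n\leqslant L\leqslant2^k$ and*
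$$k^2(k+m)\leqslant c_0n,\tag{3.2}$$
*the following holds after a preprocessing of time $O(2^{n/2})$. Given $i$, $V$ and a face $(S,J)$ with $|J|=k$, a vertex of this face maximizing $\|V^{\mathsf T}y(\cdot)\|_1$ is found in time $2^{2k/3}L^{O(1)}$.*

PROOF. Use (2.2b) with $U=(e^i)^{\mathsf T}$, and identify $J$ with $[1:k]$. The $m2^k$ numbers
$$P_{T,h}:=\Delta_T\,\big(V^{\mathsf T}y(S\triangle T)\big)_h$$
are integer polynomials in the $O(k(k+m))$ entries of $N(S)_{JJ}$, $G$, $U_1$ and $V_1$. Build the structure of lemma 2.3 for them.

For each set $F$ in its list, put $\sigma_{T,h}:=-1$ if $(T,h)\in F$ and $\sigma_{T,h}:=1$ otherwise. Build a second structure for the $2^k$ polynomials
$$t\,\Delta_T-\sum_{h=1}^m\sigma_{T,h}P_{T,h},$$
in which $t$ is one more variable. The whole preprocessing takes time $2^{O(k^2(k+m))}$, which is $O(2^{n/2})$ for small $c_0$.

A query to the first structure selects the second structure for which $\sigma_{T,h}P_{T,h}=|P_{T,h}|$ at the given data. Since $\Delta_T>0$, a query to the latter finds a $T$ with $\|V^{\mathsf T}y(S\triangle T)\|_1\geqslant t$, if one exists. These values are rationals of bitlength $L^{O(1)}$, so $L^{O(1)}$ bisection steps give a maximizer. □

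The first way of shortening the sum is importance sampling in a subspace of $\ell_1$, an idea taken from [14, 8].

**Proposition 3.4 (approximate $\ell_\infty$ factor)** *Let $A$, $B$ and $\varepsilon\in(0,1]$ be rational, of total bitlength $L$, and assume (1.3). A randomized algorithm running in time $2^{n-c(\varepsilon^2n)^{1/4}}L^{O(1)}$ returns a vertex $S$ that satisfies $\beta_\infty\leqslant(1+\varepsilon)\|C_S^{-1}\|_\infty$ with probability at least $2/3$.*

PROOF. Let $m:=\lceil27(k+1)(k+2)/\varepsilon^2\rceil$, with $k$ the largest integer for which (3.2) holds. Then $k+1=\Omega((\varepsilon^2n)^{1/4})$. Let $J:=[1:k]$, and fix $i$ and $S\subseteq[k+1:n]$.

By (2.3), the vectors $y(S\triangle T)$, $T\subseteq J$, lie in the space $E$ spanned by $y(S)$ and the transposed rows of $(N(S)-I)_{J:}$. Compute by linear programming
$$\pi_l:=\max\{y_l:y\in E,\ \|y\|_1\leqslant1\}\qquad\text{and}\qquad\pi:=\sum_l\pi_l.$$
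Among the bases of $E$ made of $\ell_1$-unit vectors $u^j$, consider one of largest volume. By Cramer's rule, the coordinates of a unit vector in this basis have modulus at most $1$. Hence $\pi_l\leqslant\sum_j|u^j_l|$, and $\pi\leqslant\dim E\leqslant k+1$.

Draw $l_1,\dots,l_m$ independently with probabilities $\pi_l/\pi$, and let $V$ have the columns $\pi e^{l_h}/(m\pi_{l_h})$. For $y\in E$, the number $\|V^{\mathsf T}y\|_1$ is the average of $m$ independent variables with mean $\|y\|_1$ and values in $[0,(k+1)\|y\|_1]$. By Chernoff's bound, its relative deviation from $\|y\|_1$ exceeds $\varepsilon/3$ with probability at most
$$2\exp\Big(-\frac{m\varepsilon^2}{27(k+1)}\Big)\leqslant2\exp(-k-2).$$
With probability at least $1-2\exp(-2)>2/3$, this happens at none of the $2^k$ vertices of the face.

For every $i$ and $S$, record the vertex given by lemma 3.3, and return the recorded vertex with the largest $\|C_{(\cdot)}^{-1}\|_\infty$. This takes time $2^{n-k/3}L^{O(1)}$. If the sampling succeeds for one fixed optimal row and face, the returned value is at least
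$$\frac{1-\varepsilon/3}{1+\varepsilon/3}\,\beta_\infty\geqslant\frac{\beta_\infty}{1+\varepsilon}.\qquad\square$$

Here and in the next proposition, keeping the best of $j$ independent runs reduces the failure probability to $3^{-j}$.

### 3.4 Exact computation of the $\ell_\infty$ factor

**Proposition 3.5 (exact $\ell_\infty$ factor)** *Let $A$ and $B$ be rational and satisfy (1.3), and define $\omega$ by (1.6). A randomized algorithm running in time $2^{n-c\omega}L^{O(1)}$ returns a vertex $S$ that satisfies $\|C_S^{-1}\|_\infty=\beta_\infty$ with probability at least $2/3$. The condition numbers need not be known beforehand.*

The idea is to choose the directions $J$ of a face among the small components of $y(S)$. Moving in these directions changes few signs of $y$, so that most of the $n$ absolute values can be merged into one. Some preparation is needed before the proof.

First, we need a measure of the size of $y_l$ that is not affected by switching $l$. By (2.3), $y_l(S)=N_{ll}(S)\,y_l(S\triangle\{l\})$, and $N_{ll}(S)>0$ by lemma 2.2. Hence
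$$z_l(S):=\frac{|y_l(S)|}{\max(1,N_{ll}(S))}=\min\big(|y_l(S)|,\,|y_l(S\triangle\{l\})|\big)=z_l(S\triangle\{l\}).\tag{3.3}$$

Next, the positivity of the $N_{ll}(S)$ and (2.1) give $|N(S)|\leqslant|(A+B)C_S^{-1}|$ componentwise. If $q=1$ and $\kappa\geqslant\kappa_\infty$, or if $q=2$ and $\kappa\geqslant\kappa_2$, we therefore have
$$\|N(S)_{j:}\|_q\leqslant\kappa\qquad\text{for all }S\text{ and }j.\tag{3.4}$$

Given $q$ and an integer $\kappa\geqslant2$, let $h$ be the smallest even integer with $1.05^{h/2}\geqslant n$, and set
$$\eta:=\frac1{3h},\qquad\mu:=k+\Big(\frac{2k\kappa^2}{\eta}\Big)^q,\qquad m:=20k\mu,$$
where $k$ is the largest integer such that $k^2(k+2m)\leqslant c_0n$. Since $h=O(\log n)$,
$$k+1=\Omega\Big(\big(n/(\kappa^2\log n)^q\big)^{1/(q+3)}\Big).\tag{3.5}$$

Finally, for $|J|\leqslant k$, define
$$\zeta_l(S,J):=2\kappa\sum_{j\in J}|N_{jl}(S)|\qquad\text{and}\qquad\mathcal B(S,J):=J\cup\{l:\zeta_l(S,J)>\eta\}.$$
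Under (3.4), one has $\|\zeta(S,J)\|_q\leqslant2k\kappa^2$, so that
$$|\mathcal B(S,J)|\leqslant\mu.\tag{3.6}$$

PROOF OF PROPOSITION 3.5. 1) *Estimating the condition numbers.* The number $\kappa_p$ is the factor $\beta_p$ of the pair $(A(A+B)^{-1},B(A+B)^{-1})$, which satisfies (1.3). Proposition 3.2 gives an integer in $[\kappa_2,3\kappa_2]$. Two runs of proposition 3.4 with $\varepsilon=1$ give an integer in $[2,3\kappa_\infty]$, which is at least $\kappa_\infty$ with probability at least $8/9$. These computations fit in the allowed time, because $\omega\leqslant n^{1/4}$.

Keep the pair $(q,\kappa)$ that gives the larger $k$. By (3.5), $k+1=\Omega(\omega)$. Moreover, (3.4) holds with probability at least $8/9$. Recall that we may assume $n\leqslant L\leqslant2^k$; in particular $k\geqslant1$ and $m\leqslant n$.

2) *The algorithm.* A *trial* depends on a row index $i$ and on two numbers $\rho$ and $\theta$. It consists of the following steps.

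- Draw a vertex $S$ uniformly and record it.
- Draw $j_1,\dots,j_k$ independently and uniformly from $\mathcal P(S):=\{l:z_l(S)\leqslant\theta\}$. Stop if this set is empty or if two draws coincide. Otherwise, put $J:=\{j_1,\dots,j_k\}$.
- Put $\mathcal U:=J\cup\{l:|y_l(S)|\leqslant\rho\,\zeta_l(S,J)\}$. Stop if $|\mathcal U|\geqslant2m$.
- Let $V$ have the columns $e^l$, for $l\in\mathcal U$, and the column $\sum_{l\notin\mathcal U}\operatorname{sign}(y_l(S))\,e^l$. Pad it with zeros to $2m$ columns. Record the vertex that lemma 3.3 gives for the face $(S,J)$.

The nonzero numbers $z_l(S)$ lie in $[2^{-\lambda},2^\lambda]$, for a known integer $\lambda=L^{O(1)}$. For every $i$, every power of two $\rho$ in this interval and every $\theta\in\{\rho(1+j/h):j\in[1:h-1]\}$, run $\lceil3\cdot2^{n-5k/6}\rceil$ trials. Return the recorded vertex with the largest $\|C_{(\cdot)}^{-1}\|_\infty$. The time is $2^{n-k/6}L^{O(1)}$.

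Assume (3.4), and fix $i$ and $S^*$ with $\|y(S^*)\|_1=\beta_\infty$. Write $y^*:=y(S^*)$ and $z^*:=z(S^*)$. We show that, for this $i$ and some $(\rho,\theta)$, a trial records an optimal vertex with probability at least
$$0.9\cdot2^{5k/6-n}.\tag{3.7}$$
The overall failure probability is then at most $1/9+\exp(-2.7)<1/3$.

3) *Choice of $\rho$ and $\theta$.* Suppose that at least $m$ components of $y^*$ vanish. By (2.3), switching any subset of them leaves $y^*$ unchanged. At least $2^m\geqslant2^k$ vertices are then optimal, and the first step of a trial already yields (3.7).

Otherwise, let $\phi(t):=|\{l:z^*_l\leqslant t\}|$, and let $\rho$ be the smallest power of two with $\phi(\rho)\geqslant m$. Then
$$\phi(\rho/2)<m.\tag{3.8}$$
Cut $[\rho,2\rho]$ into $h/2$ equal intervals. Since $1.05^{h/2}\geqslant n$, the function $\phi$ grows by a ratio at most $1.05$ on one of them. Let $\theta$ be its midpoint, and put $\mathcal P^*:=\{l:z^*_l\leqslant\theta-\rho/h\}$. Then
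$$|\mathcal P^*|\geqslant m\qquad\text{and}\qquad\phi(\theta+\rho/h)\leqslant1.05\,|\mathcal P^*|.\tag{3.9}$$

4) *Stability near $S^*$.* Let $T\subseteq\mathcal P^*$ with $|T|\leqslant k$, let $S:=S^*\triangle T$, and let $l\notin T$. The $l$th component of (2.3) reads
$$g_l(S)-g_l(S^*)=\sum_{j\in T}g_j(S^*)N_{jl}(S).$$
Take first $g=y$, noting that $|y^*_j|\leqslant\kappa z^*_j\leqslant2\kappa\rho$ for $j\in T$. Take next for $u^{\mathsf T}$ the common $l$th row of $C_{S^c}$ and $C_{(S^*)^c}$, so that $g^{\mathsf T}$ is the $l$th row of $N$ at both vertices. This gives
$$|y_l(S)-y^*_l|\leqslant\rho\,\zeta_l(S,T)\qquad\text{and}\qquad|N_{ll}(S)-N_{ll}(S^*)|\leqslant\zeta_l(S,T).\tag{3.10}$$

If $l\notin\mathcal B(S,T)$, these two differences are at most $\eta\rho$ and $\eta$. As the denominator in (3.3) is at least $1$, we get $z_l(S)\leqslant(1+\eta)z^*_l+\eta\rho$, as well as the same inequality with the two vertices exchanged. Therefore
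$$l\notin\mathcal B(S,T)\ \text{ and }\ \min(z_l(S),z^*_l)\leqslant2\rho\quad\Longrightarrow\quad|z_l(S)-z^*_l|\leqslant\rho/h.\tag{3.11}$$
With (3.6) and (3.9), this implies
$$|\mathcal P(S)|\leqslant1.05\,|\mathcal P^*|+\mu\leqslant1.1\,|\mathcal P^*|.\tag{3.12}$$

5) *Many draws give a face containing $S^*$.* Consider a set $E\subseteq[1:k]$ and a tuple $(j_1,\dots,j_k)\in(\mathcal P^*)^k$. Put
$$T:=\{j_s:s\in E\},\qquad T_t:=\{j_s:s\in E\setminus\{t\}\},\qquad S:=S^*\triangle T.$$
Call this choice *good* if the $j_t$ are distinct and $j_t\notin\mathcal B(S^*\triangle T_t,T_t)$ for all $t\in[1:k]$.

The set $T_t$ does not depend on $j_t$. For fixed $E$ and a uniform tuple, the conditions on $j_t$ therefore fail with probability at most $(k+\mu)/m\leqslant1/(10k)$. Hence there are at least $0.9\cdot2^k|\mathcal P^*|^k$ good choices.

For a good choice, $S$ and $S^*\triangle T_t$ differ at most by $j_t$. By (3.3) and (3.11),
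$$z_{j_t}(S)=z_{j_t}(S^*\triangle T_t)\leqslant z^*_{j_t}+\rho/h\leqslant\theta,$$
so all the $j_t$ belong to $\mathcal P(S)$. By (3.12), a trial draws $(S,j_1,\dots,j_k)$ with probability at least $2^{-n}(1.1\,|\mathcal P^*|)^{-k}$. Different good choices give different draws. Since $1.1<2^{1/6}$, the probability that the draw comes from a good choice is at least (3.7).

6) *Such a draw yields an optimal vertex.* Here $T\subseteq J$, so that $\zeta_l(S,T)\leqslant\zeta_l(S,J)$. If $l\in\mathcal U\setminus\mathcal B(S,J)$, then (3.10) gives $z^*_l\leqslant|y^*_l|\leqslant2\eta\rho\leqslant\rho/2$. By (3.6) and (3.8), $|\mathcal U|<\mu+m\leqslant2m$, and the trial reaches its last step.

If $l\notin\mathcal U$, then $|y_l(S)-y^*_l|<|y_l(S)|$ by (3.10), so $y^*_l$ has the sign of $y_l(S)$. It follows that $\|V^{\mathsf T}y^*\|_1=\|y^*\|_1=\beta_\infty$. On the other hand, $\|V^{\mathsf T}y\|_1\leqslant\|y\|_1$ for every $y$. Since $S^*$ belongs to the face $(S,J)$, the vertex $S'$ given by lemma 3.3 satisfies
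$$\|y(S')\|_1\geqslant\|V^{\mathsf T}y(S')\|_1\geqslant\beta_\infty,$$
and is optimal. □

## 4 Discussion

### 4.1 A well conditioned family containing maximum cut

A bound on $\kappa_\infty$ does not remove the combinatorial difficulty. Let $w_{ij}$, for $1\leqslant i<j\leqslant n-1$, be integer weights, and put $\gamma_j:=2-2^{j-n}$. Define the strictly upper triangular matrix $R$ by
$$R_{j,j+1}:=\tfrac12\qquad\text{and}\qquad R_{i,j+1}:=-\varepsilon\,2^{i-1}w_{ij}/\gamma_{j+1}\quad(i<j).$$
Take $A:=I+R$ and $B:=I-R$. For small $\varepsilon>0$, one has $\|R\|_\infty\leqslant2/3$, so (1.3) holds and $\kappa_\infty\leqslant6$.

Write $C_S=I-\operatorname{Diag}(\sigma)R$ with $\sigma\in\{\pm1\}^n$, and put $s_j:=\sigma_1\cdots\sigma_j$. The vector $s$ ranges over $\{\pm1\}^n$. For small $\varepsilon$, the first row $y$ of $C_S^{-1}$ satisfies $y_1=1$ and
$$|y_{j+1}|=\tfrac12|y_j|+\sum_{i<j}R_{i,j+1}\,s_is_j\,|y_i|.$$
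A row $j>1$ has $\ell_1$ norm $\gamma_j+O(\varepsilon)$, with $\gamma_j\leqslant\gamma_1-2^{1-n}$. The first row thus dominates, and
$$\|C_S^{-1}\|_\infty=\gamma_1-\varepsilon\sum_{i<j}w_{ij}s_is_j+O(\varepsilon^2).$$
The entries of $C_S^{-1}$ are polynomials in $\varepsilon$, of degree less than $n$, whose coefficients have polynomial bitlength. An $\varepsilon$ of polynomial bitlength therefore suffices for every optimal vertex to give a maximum cut of the weighted graph on $n-1$ nodes.

### 4.2 Row scalings

Suppose that positive rational diagonal matrices $\Lambda_1$ and $\Lambda_2$ are supplied with the data. The pair $(\Lambda_1A,\Lambda_2B)$ satisfies (1.3) by lemma 2.1, and its vectors $y(S)$ have the same zeros and signs as those of $(A,B)$. In the proof of proposition 3.5, the construction of a face containing $S^*$, and of a matrix $V$ agreeing with the signs of $y^*$, works for any fixed vertex $S^*$. One may therefore compute $J$ and $V$ from the scaled pair and apply lemma 3.3 to the original one. The factor $\beta_\infty$ of $(A,B)$ is then obtained with the value of $\omega$ of the scaled pair.

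As an example, take $(A,B)=(I,M)$, where $M$ has a positive diagonal. Suppose that a given vector $u>0$ satisfies $\sum_{l\neq j}|M_{jl}|u_l\leqslant(1-\gamma)M_{jj}u_j$ for all $j$, with $\gamma\in(0,1]$. The scalings $\Lambda_1:=\operatorname{Diag}(u_j)^{-1}$ and $\Lambda_2:=\operatorname{Diag}(M_{jj}u_j)^{-1}$ give $\kappa_\infty\leqslant3/\gamma$. A gain $2^{n^{\Omega(1)}}$ follows whenever $\gamma\geqslant n^{-1/2+\delta}$ for a fixed $\delta>0$, whatever the magnitude of the entries of $M$.

### 4.3 Complexity issues

The obstacle specific to $\beta_\infty$ comes from the norm of the residual. If the error is measured in the $\ell_\infty$ norm and the residual in the $\ell_2$ or $\ell_1$ norm, the factor to compute is the largest Euclidean row norm, or the largest entry in absolute value, of the matrices $C_D^{-1}$. Proposition 3.2, with $U=I_{\{i\}}$ and $V=I$ or $V=I_{\{j\}}$, gives both exactly under (1.3) alone.

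For $\beta_\infty$ itself, our result is partial. We have not obtained a superpolynomial gain for its exact computation when both $\kappa_\infty$ and $\kappa_2$ are large. In that case, only the approximation of proposition 3.4 is faster than enumeration; its relative error can be as small as $n^{-1/2+\delta}$ with a gain $2^{n^{\Omega(1)}}$. Finally, all these gains are asymptotic and rely on tables of exponential size, so we make no claim of practical efficiency.
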